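\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{condR}{Condition R}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Testability of the Nonseparable Triangular Model:\\ An Exact Criterion and a Lipschitz Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the triangular instrumental variable model with a continuous treatment and an unrestricted outcome equation can be tested. Goff, K\'edagni and Wu (2024) proved that it is nontestable if instrument and treatment are in bijection at each first-stage rank. We replace their condition by a necessary and sufficient one, whose reach changes abruptly at Lipschitz continuity. Under any weaker modulus of continuity, the model is nontestable at a generic first stage, with any number of instruments. With a Lipschitz first stage and instruments that have a positive density on a cube, it is nontestable only for a single, strictly monotone instrument. The same threshold governs inference in H\"older classes. Below it, no test has power exceeding its size against any alternative. At and above it, we construct a test and prove that it attains the minimax sup-norm separation rate, jointly in the sample size and the strength of the instrument.
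\end{abstract}

{\footnotesize\noindent\textbf{Keywords}: Triangular models, control function, instrument validity, nontestability, minimax testing, weak instruments.\par}

\section{Introduction}

A researcher whose parametric instrumental variable (IV) model has been rejected may prefer to keep the instrument and give up the functional form. With a continuous treatment, the usual destination is the triangular model of Imbens and Newey (2009). It leaves the outcome equation free and requires the treatment to increase in a scalar unobservable. It is then important to know whether the data can still speak against the instrument.

Goff, K\'edagni and Wu (2024, Proposition 3), henceforth GKW, give a partial answer. Suppose that every conditional quantile of the treatment is a bijection from the support of the instrument to the support of the treatment. Then the model places no restriction on the outcome. This condition excludes discrete instruments. It also excludes two or more continuous instruments whenever the first stage is continuous. GKW point out a necessary restriction that can arise when their condition fails, but do not study whether it is sharp or whether a violation can be detected from a sample.

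In this paper, we answer these questions. We first show that the model is nontestable if and only if the instrument is almost surely a function of the treatment and its conditional rank (Theorem \ref{thm:criterion}). One might expect this to fail as soon as there are more instruments than treatments. Our main result shows that this expectation is correct for Lipschitz first stages and generically wrong under every weaker modulus of continuity (Theorem \ref{thm:threshold}).

We then solve the testing problem in H\"older classes (Theorem \ref{thm:rate}). Let there be $k$ instruments, let the first stage have smoothness $\gamma$, and let the conditional distribution of the outcome have smoothness $s$. If $\gamma<1$, no test has power above its size, however large $s$ is. If $\gamma\ge1$, the smallest violation that can be detected uniformly, at points where the instrument has strength $\kappa$, is of order
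\[
\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+k+1}}+\bigg[\frac1\kappa\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+k}}\bigg]^{s\wedge1},
\]
truncated at one. A single test attains this rate for all $\kappa$. The change at $\gamma=1$ persists when no smoothness is imposed on the outcome (Proposition \ref{prop:free}).

The study of testability in IV models goes back to Pearl (1995). He showed that a first stage which is one-to-one in the instrument leaves the outcome unrestricted, and conjectured that the general model is nontestable with a continuous treatment. Gunsilius (2021) proved the conjecture, and showed that continuity or monotonicity restrictions can restore some testable implications. His construction rearranges the first stage. That is not possible here, because monotonicity in the unobservable ties the first stage to the observed quantiles. For discrete treatments, see Heckman and Vytlacil (2005), Kitagawa (2015), K\'edagni and Mourifi\'e (2020), and Mao, Sant'Anna and Song (2026). Within the triangular model, Caetano, Rothe and Y\i ld\i z (2016) base a test on a mass point of the treatment, and D'Haultf\oe uille, Hoderlein and Sasaki (2024) test exclusion at points where the instrument is locally irrelevant. To our knowledge, neither the threshold nor the separation rate appears in this literature.

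Several of our tools have earlier sources. Denny (1964) constructed a continuous real function of several variables that is one-to-one off a null set, and Hipp (1974) showed that a Lipschitz condition removes the resulting pathology from the theory of sufficient statistics. Theorem \ref{thm:threshold} rests on the same contrast. We deduce the absence of power from approximation in total variation, as do Romano (2004) and Canay, Santos and Shaikh (2013). Hiding one variable in a small perturbation of another is a device of Shah and Peters (2020). The estimation rates are those of Stone (1982), and the lower bounds use the mixture method presented in Ingster and Suslina (2003).

Section \ref{sec:model} derives the sharp testable implication and the criterion for nontestability. Section \ref{sec:threshold} establishes the threshold, Section \ref{sec:test} develops the test, and Section \ref{sec:summary} concludes. All proofs are in the appendices.

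\section{Testable Implications in the Triangular Model}\label{sec:model}

\subsection{The Model}

We observe an outcome $Y\in\R$, a treatment $X\in\R$ and an instrument $Z\in\R^k$. The model is
\begin{equation}\label{eq:model}
Y=g(X,U),\qquad X=h(Z,V),
\end{equation}
where $g$ and $h$ are unknown Borel functions and $U$ takes values in any standard Borel space.

\begin{assumption}[Independence]\label{a:ind}
$Z\indep(U,V)$.
\end{assumption}

\begin{assumption}[Monotone first stage]\label{a:mon}
$V$ is uniform on $(0,1)$, and $h(z,\cdot)$ is continuous and strictly increasing for every $z$.
\end{assumption}

These are Assumptions 5--7 of GKW after normalization.\footnote{GKW write ``strictly monotonic''. Their Lemma 1 takes the direction to be increasing for every $z$, and so do we.} Let $\M$ be the set of laws of $(Y,X,Z)$ generated by \eqref{eq:model} under Assumptions \ref{a:ind}--\ref{a:mon}. Write $F(x|z)$ and $Q(v|z)$ for the conditional distribution and quantile functions of $X$ given $Z=z$.

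We call the law $\mu$ of $(X,Z)$ the \emph{first stage}. It is \emph{regular} if $Q(\cdot|z)$ can be chosen continuous and strictly increasing for all $z$. Under the model, the first stage is regular and $V=F(X|Z)$ almost surely. For any regular first stage we therefore set $V=F(X|Z)$. This variable is uniform and independent of $Z$, and $X=Q(V|Z)$ almost surely. We say that the model is \emph{nontestable at $\mu$} if every law of $(Y,X,Z)$ with first stage $\mu$ belongs to $\M$.

\subsection{A Necessary and Sufficient Condition}

\begin{condR}[Recoverability]
There is a Borel function $D$ such that $Z=D(X,V)$ almost surely.
\end{condR}

An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (the Lusin--Souslin theorem; Kechris, 1995, Section 15.A). Hence Condition R holds if $Q(v|\cdot)$ is injective on the support of $Z$ for almost every $v$. It also holds if $F(x|\cdot)$ is injective there for almost every value $x$ of $X$. In particular, the bijection condition of GKW implies Condition R, so the next theorem contains their Proposition 3. Let $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

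\begin{theorem}[Exact criterion]\label{thm:criterion}
Let $\mu$ be a regular first stage.
\begin{enumerate}
\item A law with first stage $\mu$ belongs to $\M$ if and only if
\begin{equation}\label{eq:ci}
Y\indep Z\mid(X,V).
\end{equation}
\item The model is nontestable at $\mu$ if and only if Condition R holds. If it fails, some law with first stage $\mu$ and a binary outcome lies outside $\M$.
\item With $P$ and $P'$ ranging over laws with first stage $\mu$,
\[
\max_P\ \inf_{P'\in\M}\mathrm{TV}(P,P')=\inf_{D\ \mathrm{Borel}}\mu\{Z\ne D(X,V)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:model}.\end{proof}

\begin{remark}
The necessity of \eqref{eq:ci} is the observation in Remark 5 of GKW, and sufficiency follows from their quantile construction. Part (iii) says that the largest possible violation equals the smallest probability of error in guessing the instrument from $(X,V)$.
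\end{remark}

\begin{example}
If $Z$ is discrete, Condition R says that the quantile curves $Q(\cdot|z)$ of any two values with positive probability agree only on a null set. Isolated crossings thus yield no restriction without further assumptions on the outcome. If instead $X=Z^2+V$ with $Z$ uniform on $[-1,1]$, the sign of $Z$ cannot be recovered, and the quantity in part (iii) is $1/2$.
\end{example}

\subsection{Identification When the Model Holds}

Theorem 1 of GKW bounds the average structural function $\mathrm{ASF}(x)=\E[g(x,U)]$ when the conditional support of $V$ is an interval. Our proof also gives the sharp identified set for the whole function, with no support or continuity condition. Closely related sharp bounds for policy effects appear in Tan, Blanchet and Syrgkanis (2026).

Take the part of the law of $(X,V)$ that is absolutely continuous with respect to $P_X\otimes\mathrm{Leb}$. Let $E$ be the set where its density is positive, and let $E_x=\{v:(x,v)\in E\}$ have Lebesgue measure $|E_x|$.

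\begin{corollary}\label{cor:asf}
Let $P\in\M$ with $Y\in[y_l,y_u]$, and restrict $g$ to this bounded interval. A Borel function $a$ agrees $P_X$-almost everywhere with the ASF of some structure generating $P$ if and only if, for $P_X$-almost every $x$,
\[
y_l(1-|E_x|)\le a(x)-\int_{E_x}\E[Y\mid X=x,V=v]\,dv\le y_u(1-|E_x|).
\]
\end{corollary}
\begin{proof}See Appendix \ref{app:model}.\end{proof}

\section{Nontestability and the Smoothness of the First Stage}\label{sec:threshold}

\subsection{Unrestricted First Stages}

A \emph{test} is a Borel function $\psi$ of $n$ i.i.d.\ observations with values in $[0,1]$. Its size is the supremum of $\E_P\psi$ over the null. Since
\begin{equation}\label{eq:tv}
|\E_P\psi-\E_{P'}\psi|\le n\,\mathrm{TV}(P,P'),
\end{equation}
no test has power above its size at a total variation limit of null laws. The following result shows that, as far as tests are concerned, the bijection condition can be dropped altogether.

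\begin{proposition}\label{prop:dense}
Let $P$ be any law under which $X$ has a Lebesgue density given $Z$. Then $P$ is a total variation limit of laws in $\M$ that have the same law of $Z$ and the same conditional law of $Y$ given $(X,Z)$. Hence $\E_P\psi\le\sup_{P'\in\M}\E_{P'}\psi$ for every $n$ and every test $\psi$.
\end{proposition}
\begin{proof}See Appendix \ref{app:dense}.\end{proof}

\subsection{The Lipschitz Threshold}

The approximating first stages in Proposition \ref{prop:dense} are very irregular. We now find exactly how much continuity is needed to exclude them.

Throughout, $|\cdot|$ denotes the maximum norm on vectors. Fix a law $\nu$ for $Z$ on $[0,1]^k$. Let $\omega:[0,1]\to[0,\infty)$ be continuous, concave and strictly increasing, with $\omega(0)=0$, and put $\omega'(0)=\lim_{t\downarrow0}\omega(t)/t\in(0,\infty]$. Let $\mathcal F_\omega$ be the set of conditional densities $f(x|z)$ on $[0,1]\times[0,1]^k$ such that
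\[
\tfrac12\le f\le2,\qquad |f(x|z)-f(x'|z')|\le\omega\big(|(x,z)-(x',z')|\big).
\]
This is a complete metric space under the supremum norm. Together with $\nu$, each $f\in\mathcal F_\omega$ defines a regular first stage. A subset is \emph{generic} if it contains a countable intersection of dense open sets. By Baire's theorem, a generic set is dense.

\begin{theorem}[Lipschitz threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item Suppose that $\omega'(0)=\infty$. For every $k$ and every $\nu$, the model is nontestable at a generic $f\in\mathcal F_\omega$.
\item Suppose that $\omega'(0)<\infty$ and that $\nu$ has a positive Lebesgue density. The model is nontestable at $f\in\mathcal F_\omega$ if and only if $k=1$ and $F(x|\cdot)$ is strictly monotone for almost every $x$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:threshold}.\end{proof}

Part (i) covers every H\"older exponent below one, and even $\omega(t)=t\log(e/t)$. When $k\ge2$ and $\nu$ has full support, the bijection condition fails at every $f\in\mathcal F_\omega$, because a continuous real function on a square is never injective. The conclusion of GKW nevertheless holds generically.

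The intuition is as follows. Approximate the first stage by a staircase in $z$, with a different height on each step. The rank then reveals the step on which $Z$ lies. The transitions between steps must be narrow, and therefore steep. If $\omega'(0)=\infty$, any slope is allowed over a short enough distance. A Lipschitz function, in contrast, cannot pass through an interval of values on a null set of instruments.

\section{Testing Procedure}\label{sec:test}

For $\alpha>0$, put $\ell=\lceil\alpha\rceil-1$. Let $\mathcal H_d(\alpha,L)$ be the set of functions on $[0,1]^d$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and whose partial derivatives of order $\ell$ are H\"older with exponent $\alpha-\ell$ and constant $L$. When $\ell=0$, the last requirement applies to the function itself. Fix $\gamma,s,L>0$.

\begin{assumption}[First-stage smoothness]\label{a:f}
$Z$ has a density on $[0,1]^k$, and $X$ has a conditional density $f\in\mathcal H_{k+1}(\gamma,L)$ on $[0,1]$. Both take values in $[1/2,2]$.
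\end{assumption}

\begin{assumption}[Outcome smoothness]\label{a:H}
The function $H(y|x,z)=\mathbb P(Y\le y\mid X=x,Z=z)$ has a version with $H(y|\cdot,\cdot)\in\mathcal H_{k+1}(s,L)$ for every $y$.
\end{assumption}

Let $\mathcal P$ be the set of laws satisfying both assumptions. They concern only the observed distribution, and $g$ remains unrestricted. The null hypothesis is $P\in\mathcal P\cap\M$.

\subsection{Conditional Moment Inequalities}

Let $B(z,r)=\{z'\in[0,1]^k:|z'-z|\le r\}$, and define the possibly empty open interval
\[
I(x,z,r)=\Big(\min_{B(z,r)}F(x|\cdot),\ \max_{B(z,r)}F(x|\cdot)\Big).
\]
We say that $(x,z)$ has \emph{strength} $\kappa>0$ if
\[
I(x,z,r)\supseteq\big(F(x|z)-\kappa r,\ F(x|z)+\kappa r\big)\quad\text{for all }r\in(0,1].
\]
Every interior point at which $F(x|\cdot)$ has a nonzero partial derivative has some positive strength. We measure violations of \eqref{eq:ci} by
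\[
\Delta_\kappa(P)=\sup|H(y|x,z)-H(y|x,z')|.
\]
The supremum is over all $y$ and all points $(x,z)$, $(x,z')$ of strength $\kappa$ with $F(x|z)=F(x|z')$. It is zero if there are no such points.

\begin{proposition}\label{prop:ineq}
Let $\gamma\ge1$ and $P\in\mathcal P$. If $P\in\M$, then for all $y,x,z,z'$ and $r\in(0,1]$,
\begin{equation}\label{eq:ineq}
I(x,z,r)\cap I(x,z',r)\ne\emptyset\quad\Longrightarrow\quad|H(y|x,z)-H(y|x,z')|\le2kLr^{s\wedge1}.
\end{equation}
These inequalities imply that $\Delta_\kappa(P)=0$ for all $\kappa>0$. Conversely, if $\nabla_zF\ne0$ almost everywhere and $\Delta_\kappa(P)=0$ for all $\kappa>0$, then $P\in\M$.
\end{proposition}
\begin{proof}See Appendix \ref{app:ineq}.\end{proof}

We test \eqref{eq:ineq} with a precision-corrected supremum, in the spirit of Chernozhukov, Lee and Rosen (2013). Set
\[
\delta_n=\Big(\frac{\log n}{n}\Big)^{\gamma/(2\gamma+k)},\qquad\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+k+1)}.
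\]
Let $\hat F$ and $\hat H$ be the piecewise polynomial least squares estimators of Lemma \ref{lem:est}. That lemma provides a constant $A=A(k,\gamma,s,L)\ge1$ such that, for large $n$ and all $P\in\mathcal P$, the event
\begin{equation}\label{eq:event}
\|\hat F-F\|_\infty\le A\delta_n,\qquad\|\hat H-H\|_\infty\le A\varepsilon_n
\end{equation}
has probability at least $1-2/n$. Define
\begin{align*}
\hat I(x,z,r)&=\Big\{v:\inf_{B(z,r)}\hat F(x|\cdot)+A\delta_n<v<\sup_{B(z,r)}\hat F(x|\cdot)-A\delta_n\Big\},\\
T_n&=\sup\Big\{|\hat H(y|x,z)-\hat H(y|x,z')|-2kLr^{s\wedge1}-2A\varepsilon_n\Big\}.
\end{align*}
The last supremum is over all $y,x,z,z'$ and $r\in\{1,\frac12,\frac14,\dots\}$ such that $\hat I(x,z,r)$ meets $\hat I(x,z',r)$, with $\sup\emptyset=-\infty$. We reject when $T_n>0$.\footnote{For each $r$ the rejection region is a semialgebraic set of samples, so the test is Borel.}

\subsection{Size and Power of the Test}

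Let
\[
\rho_n(\kappa)=\min\big\{1,\ \varepsilon_n+(\delta_n/\kappa)^{s\wedge1}\big\},\qquad\mathrm{size}(\psi)=\sup_{P\in\mathcal P\cap\M}\E_P\psi.
\]

\begin{theorem}[Minimax separation rate]\label{thm:rate}
If $\gamma<1$, then:
\begin{enumerate}
\item For every $n$, every test $\psi$ and every $P\in\mathcal P$, we have $\E_P\psi\le\mathrm{size}(\psi)$.
\end{enumerate}
If $\gamma\ge1$, there are positive constants $c,C,\kappa_0,n_0$, depending only on $(k,\gamma,s,L)$, such that for all $n\ge n_0$:
\begin{enumerate}\setcounter{enumi}{1}
\item The test $\1\{T_n>0\}$ has size at most $2/n$. Its power is at least $1-2/n$ at every $P\in\mathcal P$ such that $\Delta_\kappa(P)\ge C\rho_n(\kappa)$ for some $\kappa>0$.
\item For every $\kappa\in(0,\kappa_0]$ and every test $\psi$, there is $P\in\mathcal P$ with $\Delta_\kappa(P)\ge c\rho_n(\kappa)$ and $\E_P\psi\le\mathrm{size}(\psi)+n^{-c}$.
\end{enumerate}
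\end{theorem}
\begin{proof}See Appendix \ref{app:rate}.\end{proof}

The rate is discontinuous in $\gamma$. With two instruments, $s=1$ and fixed $\kappa$, violations of order $(\log n/n)^{1/5}$ are detectable at $\gamma=1$, while none is detectable at any $\gamma<1$. Either term of the rate can dominate: with $k=2$, $\gamma=1$ and $s=2$, the rate is $(\log n/n)^{1/4}$ and comes from the first stage.

\begin{remark}[Weak instruments]
Size control requires no relevance condition. Along a sequence $\kappa_n\le\kappa_0$, all violations of any fixed magnitude can be detected uniformly if and only if $\kappa_n/\delta_n\to\infty$.
\end{remark}

\begin{remark}[Consistency]
By Proposition \ref{prop:ineq}, for $\gamma\ge1$ the test is consistent against every $P\in\mathcal P\setminus\M$ with $\nabla_zF\ne0$ almost everywhere. This qualification cannot simply be deleted, for any test. If $k=1$, the density $f\equiv1$ is the limit of $1+u(1-2x)z$ as $u\downarrow0$, and the model is nontestable at each of these densities. By \eqref{eq:tv}, no violation at $f\equiv1$ can be detected.
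\end{remark}

\subsection{Relaxing Outcome Smoothness}

One may wonder whether the negative result depends on discontinuous structural functions, or the positive result on Assumption \ref{a:H}. Fix the law $\nu$ of $Z$. Let $\mathcal Q$ be the set of laws that satisfy Assumption \ref{a:f} with $Z\sim\nu$, the outcome being arbitrary.

\begin{proposition}\label{prop:free}
\leavevmode
\begin{enumerate}
\item Let $\gamma<1$, and take as the null only those members of $\mathcal Q\cap\M$ generated by infinitely differentiable $g$ and $h$. No test has power above its size at any $P\in\mathcal Q$ under which $Y$ has a Lebesgue density given $(X,Z)$.
\item Let $\gamma>1$. There is a sequence of tests whose size over all of $\mathcal Q\cap\M$ tends to zero, and whose power tends to one at every $P\in\mathcal Q\setminus\M$ with $\nabla_zF\ne0$ almost everywhere.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:free}.\end{proof}

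\section{Summary and Discussion}\label{sec:summary}

The triangular model is nontestable exactly when the treatment and its rank reveal the instrument. Counting instruments does not decide whether this happens. Additional continuous instruments make the model refutable under a Lipschitz bound on the first stage, and generically fail to do so under any weaker modulus of continuity. In H\"older classes at or above the threshold, a supremum test of conditional moment inequalities attains the minimax rate and adapts to the strength of the instrument.

Our test uses known smoothness constants and a conservative critical value, and we have not studied its calibration in small samples. We also leave open which alternatives are detectable when $\gamma=1$ and the outcome is unrestricted.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Caetano, C., C. Rothe and N. Y\i ld\i z (2016). A discontinuity test for identification in triangular nonseparable models. \emph{Journal of Econometrics} 193, 113--122.
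\item Canay, I. A., A. Santos and A. M. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica} 81, 2535--2559.
\item Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.
\item Denny, J. L. (1964). A continuous real-valued function on $E^n$ almost everywhere 1-1. \emph{Fundamenta Mathematicae} 55, 95--99.
\item D'Haultf\oe uille, X., S. Hoderlein and Y. Sasaki (2024). Testing and relaxing the exclusion restriction in the control function approach. \emph{Journal of Econometrics} 240, 105075.
\item Goff, L., D. K\'edagni and H. Wu (2024). Testing identifying assumptions in parametric separable models: a conditional moment inequality approach. arXiv:2410.12098.
\item Gunsilius, F. F. (2021). Nontestability of instrument validity under continuous treatments. \emph{Biometrika} 108, 989--995.
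\item Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\item Hipp, C. (1974). Sufficient statistics and exponential families. \emph{Annals of Statistics} 2, 1283--1292.
\item Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.
\item Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item K\'edagni, D. and I. Mourifi\'e (2020). Generalized instrumental inequalities: testing the instrumental variable independence assumption. \emph{Biometrika} 107, 661--675.
\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.
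\item Mao, M., P. H. C. Sant'Anna and X. Song (2026). Falsifying marginal treatment effects. Working paper.
\item Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. \emph{Uncertainty in Artificial Intelligence} 11, 435--443.
\item Romano, J. P. (2004). On non-parametric testing, the uniform behaviour of the $t$-test, and related problems. \emph{Scandinavian Journal of Statistics} 31, 567--584.
\item Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.
\item Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.
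\end{list}}

\appendix

\section{Proofs of Results in Section \ref{sec:model}}\label{app:model}

\subsection{Proof of Theorem \ref{thm:criterion}}

(i) Suppose that the model holds, and let $K(\cdot|x,v)$ be the law of $g(x,U)$ given $V=v$. By Assumption \ref{a:ind}, the law of $U$ given $(Z,V)$ is its law given $V$. The pairs $(Z,V)$ and $(X,Z)$ determine each other almost surely. Hence the law of $Y$ given $(X,Z)$ is $K(\cdot|X,V)$, which gives \eqref{eq:ci}.

Conversely, let $K(\cdot|x,v)$ be any Borel probability kernel. Take $Z$ with its given law, and uniform variables $V$ and $\theta$, all independent. Put $U=(\theta,V)$ and $h(z,v)=Q(v|z)$, and let $g(x,(\theta,v))$ be the $\theta$-quantile of $K(\cdot|x,v)$. Assumptions \ref{a:ind}--\ref{a:mon} hold, $(X,Z)\sim\mu$, and the law of $Y$ given $(X,Z)$ is $K(\cdot|X,V)$. Under \eqref{eq:ci}, taking $K$ to be the observed law of $Y$ given $(X,V)$ reproduces the observed distribution.

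(ii) Condition R makes \eqref{eq:ci} automatic. Conversely, suppose that the law with $Y=\1\{Z_j\le t\}$ belongs to $\M$ for each coordinate $j$ and rational $t$. By (i), $Y=\E[Y|X,Z]=\E[Y|X,V]$ almost surely. These countably many indicators determine $Z$, so Condition R holds.

(iii) Denote the right side by $e$. Let $P$ have outcome kernel $H(\cdot|x,z)$. Given $D$, let $P'$ have outcome kernel $H(\cdot|x,D(x,F(x|z)))$. Then $P'\in\M$ by (i), and the kernels coincide on $\{Z=D(X,V)\}$. So the left side is at most $e$.

For the reverse inequality, let $\iota:\R^k\to\R$ be a Borel isomorphism, and let $Y=\iota(Z)$ under $P$. Represent any $P'\in\M$ with first stage $\mu$ as in (i). Since $\theta$ is independent of $(X,Z)$,
\[
P'\{Y\ne\iota(Z)\}=\int_0^1\mu\big\{Z\ne\iota^{-1}(g(X,(\theta,V)))\big\}\,d\theta\ge e.
\]
The same event has probability zero under $P$.\qed

\subsection{Proof of Corollary \ref{cor:asf}}

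Let $m(x,v)=\E[Y|X=x,V=v]$. For any structure generating $P$, the proof above shows that $\E[g(x,U)|V=v]=m(x,v)$ almost surely under the law of $(X,V)$. The equality therefore holds $P_X\otimes\mathrm{Leb}$-almost everywhere on $E$. Integrating over $v$ gives the bounds.

Conversely, the bounds allow us to write $a(x)=\int_{E_x}m(x,v)\,dv+t(x)(1-|E_x|)$ almost everywhere, with $t$ Borel and valued in $[y_l,y_u]$. Let $N$ be a $P_X\otimes\mathrm{Leb}$-null Borel set carrying the singular part of the law of $(X,V)$. Let $K(\cdot|x,v)$ be the observed conditional law on $E\cup N$, and the point mass at $t(x)$ elsewhere. The structure built from $K$ generates $P$, because $(X,V)\in E\cup N$ almost surely. Its ASF is $a$ almost everywhere.\qed

\section{Proofs of Results in Section \ref{sec:threshold}}

\subsection{Proof of Proposition \ref{prop:dense}}\label{app:dense}

After applying an increasing diffeomorphism from $\R$ to $(0,1)$, we may assume that $X\in(0,1)$. The space $L^1(0,1)$ is separable, and densities bounded away from zero are dense among densities. So, given $\epsilon>0$, there are finitely many such densities $f_i$, with distribution functions $F_i$, and a Borel index $i(z)$ such that
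\[
\E\int_0^1|f(x|Z)-f_{i(Z)}(x)|\,dx<\epsilon.
\]

Let $\mathcal C=\{\sum_{j\ge1}d_j4^{-j}:d_j\in\{0,1\}\}$. For every $j$, the difference set $\mathcal C-\mathcal C$ is covered by $3^j$ intervals of length $4^{-j}$, so it is null. Choose a Borel injection $\iota:\R^k\to\mathcal C$. For small $u>0$,
\[
F^u(x|z)=F_{i(z)}(x)+ux(1-x)\iota(z)
\]
is a conditional distribution function. Its density is positive and within $u$ of $f_{i(z)}$. If $F^u(x|z)=F^u(x|z')$ with $z\ne z'$, then
\[
\frac{F_i(x)-F_j(x)}{ux(1-x)}\in(\mathcal C-\mathcal C)\setminus\{0\}\quad\text{for some }i,j.
\]
For fixed $x\in(0,1)$, this holds only for a null set of $u$. By Fubini's theorem, there are arbitrarily small $u$ for which $F^u(x|\cdot)$ is injective for almost every $x$. This first stage is regular and satisfies Condition R. Combine it with the original law of $Z$ and the original outcome kernel. The result lies in $\M$ by Theorem \ref{thm:criterion}, and is within $\epsilon+u$ of $P$. The claim about tests follows from \eqref{eq:tv}.\qed

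\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\paragraph{Part (i).} For $f\in\mathcal F_\omega$, define
\[
e(f)=\inf_D\iint|z-D(x,F(x|z))|\,f(x|z)\,dx\,\nu(dz),
\]
where $D$ ranges over continuous maps from $[0,1]^2$ to $\R^k$. For each such $D$, the integral is continuous in $f$. Hence the sets $\{e<1/j\}$ are open.

Continuous maps are dense in $L^1$ of the law of $(X,V)$, so the infimum is unchanged if $D$ ranges over bounded Borel maps. If $e(f)=0$, some sequence $D_j(X,V)$ converges to $Z$ almost surely, and Condition R holds. By Theorem \ref{thm:criterion}, it now suffices to show that each $\{e<1/j\}$ is dense. Fix $f\in\mathcal F_\omega$.

\emph{Step 1: smoothing.} Extend $f$ evenly and with period $2$ in each variable. Convolve it with a smooth probability density that has small support and is even in each variable. This preserves the bounds, the modulus, and the identity $\int_0^1f(x|z)\,dx=1$. Then mix the result with the constant density $1$, giving the latter a small weight $\tau>0$. We obtain an infinitely differentiable conditional density $f_1$, as close to $f$ as we wish. It has modulus $(1-\tau)\omega$ and values in $[(1+\tau)/2,2-\tau]$. Let $\Lambda$ be a Lipschitz constant for it.

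\emph{Step 2: a staircase.} Fix $\eta\in(0,1)$. For $r>0$ and $a\in[0,r)$, let $\sigma:\R\to\R$ equal $a+ir$ on $[a+ir,a+(i+1-\eta)r]$ for each integer $i$, and interpolate linearly between these flat pieces. Let $S(z)$ be the coordinatewise projection of $(\sigma(z_1),\dots,\sigma(z_k))$ onto $[0,1]^k$. Then $S$ is Lipschitz with constant $1/\eta$, and $|S(z)-z|\le r$.

Let $G$ be the set of $z\in[0,1]^k$ whose coordinates all lie on flat pieces. A given coordinate misses the flat pieces for a fraction $\eta$ of the shifts $a$. So for every $r$ we can choose $a$ with $\nu(G)\ge1-k\eta$. On $G$, the map $S$ takes finitely many distinct values $\zeta_1,\dots,\zeta_N$.

Put $f_2(x|z)=f_1(x|S(z))$, so that $\|f_2-f_1\|_\infty\le\Lambda r$. Between two points at distance $t$, the function $f_2$ changes by at most
\[
(1-\tau)\omega(t)+\min\{\Lambda t/\eta,\ 2\Lambda r\}.
\]
Since $\omega'(0)=\infty$, there is $t_0\in(0,1)$ such that $\Lambda t/\eta\le\tau\omega(t)/2$ for $t\le t_0$. Take $r$ so small that $2\Lambda r\le\tau\omega(t_0)/2$. Then $f_2$ has modulus $(1-\tau/2)\omega$, and its values lie in the same interval as those of $f_1$.

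\emph{Step 3: separating the steps.} Choose $\lambda\in\R^k$ so that the numbers $\lambda\cdot\zeta_i$ are distinct, and put
\[
f_3(x|z)=f_2(x|z)+u(1-2x)\,\lambda\cdot S(z).
\]
The added term is Lipschitz and integrates to zero in $x$, and $\omega(t)\ge\omega(1)t$ by concavity. Thus $f_3\in\mathcal F_\omega$ for all small $u$. If $S(z)=\zeta_i$, the conditional distribution function under $f_3$ is
\[
c_i(x)=\int_0^xf_1(x'|\zeta_i)\,dx'+ux(1-x)\,\lambda\cdot\zeta_i.
\]
For $x\in(0,1)$ and $i\ne i'$, at most one $u$ gives $c_i(x)=c_{i'}(x)$. By Fubini's theorem, there are arbitrarily small $u$ for which $c_1(x),\dots,c_N(x)$ are distinct for almost every $x$.

Let $D(x,v)=\zeta_i$ for the least $i$ with $c_i(x)=v$, and let $D(x,v)=0$ if there is none. Under $f_3$, we have $D(X,V)=S(Z)$ almost surely on $\{Z\in G\}$. Therefore $e(f_3)\le r+k\eta$. Choosing $\eta$, then $r$, then $u$ small proves density.

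\paragraph{Part (ii).} Sufficiency follows from the Lusin--Souslin theorem and Theorem \ref{thm:criterion}. For necessity, Condition R and Fubini's theorem show that, for almost every $x$, the Lipschitz function $p=F(x|\cdot)$ is injective off a Lebesgue null set $N$. Fix such an $x$. Below, a box is a product of nondegenerate closed intervals. Clearly $p$ is not constant on any box.

Let $B$ and $B'$ be boxes with disjoint interiors, and add their boundaries to $N$. Then $p(B\setminus N)$ and $p(B'\setminus N)$ are disjoint. By Lemma \ref{lem:range},
\begin{equation}\label{eq:nooverlap}
p(B)\cap p(B')\ \text{contains no nondegenerate interval.}
\end{equation}

Suppose that $k\ge2$. Since $p$ is continuous and not constant, there are interior points $z,z'$ that differ in only one coordinate and have $p(z)\ne p(z')$. Cut the cube at their common value of another coordinate. Both resulting boxes contain $z$ and $z'$, which contradicts \eqref{eq:nooverlap}.

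Hence $k=1$. If $p(z)=p(z')$ with $z<z'$, choose $z''$ between them with $p(z'')\ne p(z)$. The boxes $[z,z'']$ and $[z'',z']$ then contradict \eqref{eq:nooverlap}. So $p$ is continuous and injective, and thus strictly monotone.\qed

\section{Proofs of Results in Section \ref{sec:test}}

\subsection{Proof of Proposition \ref{prop:ineq}}\label{app:ineq}

Let $P\in\M$, and fix $y,z,z',r$. By Theorem \ref{thm:criterion}, there is a Borel function $K_y$ such that, for almost every $x$,
\[
H(y|x,w)=K_y(x,F(x|w))\quad\text{for all $w$ outside a null set $N_x$.}
\]
Take such an $x$ at which the two intervals in \eqref{eq:ineq} meet. Their intersection has positive length, and $F(x|\cdot)$ is Lipschitz. Lemma \ref{lem:range} gives $w\in B(z,r)\setminus N_x$ and $w'\in B(z',r)\setminus N_x$ with $F(x|w)=F(x|w')$. Hence $H(y|x,w)=H(y|x,w')$. By Assumption \ref{a:H}, moving from $z$ to $w$, or from $z'$ to $w'$, changes $H$ by at most $kLr^{s\wedge1}$.

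This proves \eqref{eq:ineq} for almost every $x$. The endpoints of the intervals are continuous in $x$, so the set of $x$ at which they meet is relatively open. Continuity of $H$ extends \eqref{eq:ineq} to every $x$. For a pair of points in the definition of $\Delta_\kappa$, the intervals meet for every $r$. Letting $r\downarrow0$ gives $\Delta_\kappa(P)=0$.

For the converse, almost every $(x,z)$ has positive strength. Choose a $\sigma$-compact set $G$ of full measure consisting of such points, and let $\Phi(x,z)=(x,F(x|z))$. Since all $\Delta_\kappa(P)$ vanish, $H(y|\cdot,\cdot)=K_y\circ\Phi$ on $G$ for some function $K_y$ on $\Phi(G)$. This function is Borel, because each set $\{K_y\le t\}=\Phi(G\cap\{H(y|\cdot,\cdot)\le t\})$ is $\sigma$-compact. Thus \eqref{eq:ci} holds, and $P\in\M$.\qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\paragraph{Part (i).} For $\gamma<1$, the conditional densities allowed by Assumption \ref{a:f} form $\mathcal F_\omega$ with $\omega(t)=Lt^\gamma$. Given $P\in\mathcal P$, Theorem \ref{thm:threshold}(i) provides $f_j\in\mathcal F_\omega$ that converge uniformly to $f$ and at which the model is nontestable. Keep $H$ and the law of $Z$, and replace $f$ by $f_j$. The resulting laws lie in $\mathcal P\cap\M$ and converge to $P$ in total variation. Apply \eqref{eq:tv}.

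\paragraph{Part (ii).} Integrating $f$ in $x$ shows that $F(x|\cdot)\in\mathcal H_k(\gamma,L)$. So Lemma \ref{lem:est} applies to $X$ given $Z$ and to $Y$ given $(X,Z)$, and \eqref{eq:event} has probability at least $1-2/n$. We work on this event.

We have $\hat I(x,z,r)\subseteq I(x,z,r)$. Under the null, \eqref{eq:ineq} therefore gives $T_n\le0$.

Now let $\Delta_\kappa(P)\ge C\rho_n(\kappa)$ with $C>3A$. Since $\Delta_\kappa\le1$, we have $\rho_n(\kappa)<1/(3A)$. It follows that $\rho_n(\kappa)=\varepsilon_n+(\delta_n/\kappa)^{s\wedge1}$ and $3A\delta_n/\kappa<1$. Choose a dyadic $r\le1$ with $3A\delta_n\le\kappa r\le6A\delta_n$. If $(x,z)$ has strength $\kappa$ and $v=F(x|z)$, then
\[
\inf_{B(z,r)}\hat F(x|\cdot)+A\delta_n\le v-\kappa r+2A\delta_n<v.
\]
The upper endpoint is handled in the same way, so $v\in\hat I(x,z,r)$. Every pair in the definition of $\Delta_\kappa$ therefore enters $T_n$, and
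\[
T_n\ge\Delta_\kappa(P)-4A\varepsilon_n-2kL(6A\delta_n/\kappa)^{s\wedge1}.
\]
This is positive if $C>\max\{4A,12kLA\}$.

\paragraph{Part (iii).} We construct one family of alternatives for each term of the rate.

\emph{Step 1: a baseline.} For functions $q(z)\in[-1/2,1/2]$ and $m(x,z)\in[1/4,3/4]$, let $P[q,m]$ be the law under which $Z$ is uniform,
\[
f(x|z)=1+(1-2x)q(z),
\]
and $Y$ is Bernoulli with mean $m(X,Z)$. It lies in $\mathcal P$ if $f\in\mathcal H_{k+1}(\gamma,L)$ and $m\in\mathcal H_{k+1}(s,L)$. We have $F(x|z)=x+x(1-x)q(z)$. Put
\[
w(z)=(z_1-1/2)^2,\qquad a=2000\kappa,\qquad q_0=aw.
\]
Choose $\kappa_0$ so small that $|q_0|\le1/4$ and $(1-2x)q_0\in\mathcal H_{k+1}(\gamma,L/2)$. If $m$ is a function of $w(z)$, then $P[q_0,m]\in\M$, because $w(Z)=(V-X)/(aX(1-X))$.

Since $F(\frac12|z)=\frac12+q(z)/4$, the point $(\frac12,z)$ has strength $\kappa$ whenever
\begin{equation}\label{eq:strength}
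\max_{B(z,r)}q\ge q(z)+\frac{ar}{384}\quad\text{and}\quad\min_{B(z,r)}q\le q(z)-\frac{ar}{384}\quad\text{for all }r\in(0,1].
\end{equation}
Let $e_1$ be the unit vector in the direction of $z_1$. Suppose that $|z_1-\frac12|\in[\frac18,\frac38]$ and that $q=q_0$ on the segment $z+[-\frac1{16},\frac1{16}]e_1$. On this segment $|\partial q_0/\partial z_1|\ge a/8$. Moving by $\pm r/16$ shows that \eqref{eq:strength} holds.

For $b\le1/16$, let $z^j=(u_j,\frac12,\dots,\frac12)$, where the $u_j\in[\frac58,\frac34]$ are spaced $2b$ apart and number at least $1/(16b)$. In dimension $d=k$ or $d=k+1$, fix a smooth $\phi:\R^d\to[0,1]$ supported in $(-1,1)^d$, with $\phi(ue_1)=\frac12+u$ for $|u|\le\frac14$. For $b\le1$, the function $b^\alpha\phi(\cdot/b)$ has H\"older norm of order $\alpha$ bounded independently of $b$. Below, $\eta\in(0,1/4]$ is a sufficiently small constant depending only on $(k,\gamma,s,L)$.

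\emph{Step 2: the mixture bound.} Let $P_0$ be a null law and let $P_1,\dots,P_J$ have densities $\ell_j$ with respect to it. Suppose that the functions $\ell_j-1$ have disjoint supports, and that
\begin{equation}\label{eq:chi}
\E_{P_0}(\ell_j-1)^2\le C_0\eta^2\frac{\log n}{n}.
\end{equation}
The likelihood ratios $L_j$ of the sample satisfy $\E_{P_0}L_jL_{j'}=1$ for $j\ne j'$, and $\E_{P_0}L_j^2\le n^{C_0\eta^2}$. By the Cauchy--Schwarz inequality,
\[
\min_j\E_{P_j}\psi\le\E_{P_0}\psi+\Big\{\E_{P_0}\Big(\frac1J\sum_jL_j-1\Big)^2\Big\}^{1/2}\le\mathrm{size}(\psi)+\big(n^{C_0\eta^2}/J\big)^{1/2}.
\]
In both families, $C_0$ depends only on $k$, and $J\ge1/(32b)$ with $b$ a fixed positive power of $\log n/n$. For small $\eta$ and $c$ and large $n$, the last term is at most $n^{-c}$, uniformly in $\kappa$.

\emph{Step 3: perturbing the outcome.} Take $b=\varepsilon_n^{1/s}$, $P_0=P[q_0,\frac12]$ and $P_j=P[q_0,m_j]$, where
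\[
m_j(x,z)=\frac12+\eta\varepsilon_n\,\phi\Big(\frac{(x,z)-(\frac12,z^j)}{b}\Big).
\]
These laws lie in $\mathcal P$ for small $\eta$. The left side of \eqref{eq:chi} is at most $6\eta^2\varepsilon_n^2(2b)^{k+1}$, and $\varepsilon_n^2b^{k+1}=\log n/n$. At $x=\frac12$, the point $z^j$ and its reflection in $\{z_1=\frac12\}$ have the same value of $F$, and both have strength $\kappa$. Hence $\Delta_\kappa(P_j)\ge\eta\varepsilon_n/2$.

\emph{Step 4: perturbing the first stage.} Take $b=\delta_n^{1/\gamma}$, $t=\eta\min\{\delta_n,\kappa\}$ and $\tau=t/a\le1/2000$. Put
\[
q_j=q_0+t\,\phi\Big(\frac{\cdot-z^j}{b}\Big),\qquad m=\frac12+\eta\,G\circ w,\qquad
G(u)=\begin{cases}u,&s\ge1,\\ \tau^s\sin(u/\tau+\vartheta),&s<1,\end{cases}
\]
where $\vartheta\in\{0,\pi/2\}$ is chosen below. Let $P_0=P[q_0,m]$ and $P_j=P[q_j,m]$. We have $t\le\eta b^\gamma$, and $|G(u)-G(u')|\le2|u-u'|^s$ when $s<1$. So these laws lie in $\mathcal P$ for small $\eta$, and $P_0\in\M$ by Step 1. The left side of \eqref{eq:chi} is at most $2t^2(2b)^k\le2^{k+1}\eta^2\log n/n$.

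We check \eqref{eq:strength} for $q_j$ at $z^j$. Let $\xi=r/16$. If $\xi\le b/4$, then $q_j(z^j+\xi e_1)-q_j(z^j)\ge a\xi/8$. If $\xi>b/4$, the increments from $z^j$ to $z^j+(b/4)e_1$ and to $z^j+\xi e_1$ are at least $t/4$ and $a\xi/8-t/2$, respectively. The larger is at least
\[
\frac23\cdot\frac t4+\frac13\Big(\frac{a\xi}8-\frac t2\Big)=\frac{a\xi}{24}=\frac{ar}{384}.
\]
The same bounds hold for the decrements in the direction $-e_1$.

Choose $z'$ with $z'_1<\frac12$ and $w(z')=w(z^j)+\tau/2$. Then $|z_1'-\frac12|\in[\frac18,\frac38]$. Since $q_j=q_0$ on $\{z_1\le\frac12\}$, the point $(\frac12,z')$ has strength $\kappa$ under $P_j$. Also $q_j(z')=aw(z^j)+t/2=q_j(z^j)$. Hence
\[
\Delta_\kappa(P_j)\ge\eta\,\big|G(w(z^j)+\tau/2)-G(w(z^j))\big|.
\]
If $s\ge1$, the right side is $\eta\tau/2$. If $s<1$, it equals
\[
2\eta\tau^s\sin(1/4)\,\big|\cos\big(w(z^j)/\tau+1/4+\vartheta\big)\big|,
\]
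which exceeds $\eta\tau^s/3$ for at least one of the two values of $\vartheta$. Choose a value that works for at least half of the indices $j$, and discard the other indices. In both cases,
\[
\Delta_\kappa(P_j)\ge\frac\eta3\Big(\frac{\eta}{2000}\min\{\delta_n/\kappa,1\}\Big)^{s\wedge1}.
\]

Finally, $\rho_n(\kappa)$ is at most twice the larger of $\varepsilon_n$ and $\min\{\delta_n/\kappa,1\}^{s\wedge1}$. Applying Step 2 to the corresponding family proves the claim.\qed

\subsection{Proof of Proposition \ref{prop:free}}\label{app:free}

\paragraph{Part (i).} We make three approximations in total variation and apply \eqref{eq:tv}. Let $\omega(t)=Lt^\gamma$. First, by Theorem \ref{thm:threshold}(i), replace $f$ by a nearby $f'\in\mathcal F_\omega$ that satisfies Condition R, keeping the outcome kernel. The conditional density of $Y$ is now a function of $(X,V)$.

Second, finite normal mixtures are $L^1$-dense among densities. This conditional density can therefore be approximated, in expected $L^1$ distance, by $\sum_{i\le N}w_i(X,V)\varphi_i(y)$. Here the $\varphi_i$ are normal densities and $w$ is a Borel map into the simplex. We may take $w$ smooth: approximate it in mean by a continuous map, project onto the simplex, and mollify. The quantile function of this mixture is smooth in $(x,\theta,v)$ for $\theta\in(0,1)$, by the implicit function theorem. Use it as $g$ in the construction of Appendix \ref{app:model}.

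Third, the mixture is uniformly continuous in total variation as a function of $(x,v)$. With $g$ fixed, the observed law therefore depends continuously on the first-stage density. Replace $f'$ by a nearby smooth member of $\mathcal F_\omega$, as in Step 1 of Appendix \ref{app:threshold}. Its quantile function $h$ is smooth.

\paragraph{Part (ii).} Let $P\in\mathcal Q$ have $\nabla_zF\ne0$ almost everywhere. We first show that if $P_j\in\mathcal Q\cap\M$ converge weakly to $P$, then $P\in\M$.

Since $\gamma>1$, the Arzel\`a--Ascoli theorem gives a subsequence along which $f_j$ converges in $C^1$. The limit must be $f$. Hence $F_j\to F$ and $\nabla_zF_j\to\nabla_zF$ uniformly.

Fix a bounded continuous function $\chi$. Let $m_j$ and $m$ be the conditional means of $\chi(Y)$ given $(X,Z)$ under $P_j$ and $P$, and let $p_j$ and $p$ be the densities of $(X,Z)$. Weak convergence and uniform boundedness give $m_jp_j\to mp$ weak-$*$ in $L^\infty$. Since $p_j\to p$ uniformly and $p_j\ge1/4$, we get $m_j\to m$ weak-$*$. By Theorem \ref{thm:criterion}, $m_j(x,z)=G_j(x,F_j(x|z))$ with $G_j$ uniformly bounded. Along a further subsequence, $G_j$ converges weak-$*$ in $L^\infty([0,1]^2)$ to a Borel function $G$.

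Let $R$ be an open box on which some $\partial F/\partial z_i$ is bounded away from zero. Let $\varphi$ be continuous with compact support in $R$. For large $j$, the map $\Phi_j(x,z)=(x,F_j(x|z),z_{-i})$ is a diffeomorphism on $R$, and
\[
\int\varphi\,m_j=\int G_j(x,v)\,w_j(x,v,z_{-i})\,dx\,dv\,dz_{-i},\qquad w_j=\frac{\varphi}{|\partial F_j/\partial z_i|}\circ\Phi_j^{-1},
\]
with $w_j=0$ outside $\Phi_j(R)$. The $w_j$ are uniformly bounded and converge pointwise, hence in $L^1$, to the analogous function $w$ for $F$. Therefore
\[
\int\varphi\,m=\int Gw=\int\varphi(x,z)\,G(x,F(x|z))\,dx\,dz.
\]
Countably many such boxes cover almost all of the cube. So $m=G(x,F(x|z))$ almost everywhere. As $\chi$ was arbitrary, \eqref{eq:ci} holds and $P\in\M$.

Now let $\mathsf W$ be the $1$-Wasserstein distance between laws of the bounded vector $(\arctan Y,X,Z)$, and let $\hat P_n$ be the empirical law. Partitioning into cells of side $b$ gives, uniformly in $P$,
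\[
\E_P\mathsf W(\hat P_n,P)=O\big(b+(nb^{k+2})^{-1/2}\big).
\]
With $b=n^{-1/(k+4)}$, this is $O(n^{-1/(k+4)})$. Reject when $\hat P_n$ is farther than $1/\log n$ from $\mathcal Q\cap\M$. By Markov's inequality, the size tends to zero. By the closure property just proved, each alternative in the statement is at positive distance from $\mathcal Q\cap\M$. The power there tends to one.\qed

\section{Auxiliary Results}

\begin{lemma}\label{lem:range}
Let $p$ be a real Lipschitz function on a box $B\subset\R^k$, and let $N$ be Lebesgue null. Then $p(B\setminus N)$ contains almost every point of the interval $p(B)$.
\end{lemma}
\begin{proof}
We may assume that $N$ is Borel and $p$ is not constant. Take interior points $z,z'$ with $p(z)<p(z')$. By Fubini's theorem, for almost every small $w\in\R^k$, the set of $t\in[0,1]$ with $z+w+t(z'-z)\in N$ is null. The function $t\mapsto p(z+w+t(z'-z))$ is Lipschitz, so it maps that set to a null set. By the intermediate value theorem, $p(B\setminus N)$ contains almost all of $[p(z+w),p(z'+w)]$. Countably many intervals of this kind cover the interior of $p(B)$.
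\end{proof}

The next lemma is a version of the upper bound of Stone (1982) that is uniform over the argument of a conditional distribution function. We include a proof for completeness.

\begin{lemma}\label{lem:est}
Let $(T_i,W_i)_{i\le n}$ be i.i.d., where $W_i$ has a density on $[0,1]^d$ with values in $[1/4,4]$. Suppose that $R(t|w)=\mathbb P(T_i\le t|W_i=w)$ belongs to $\mathcal H_d(\alpha,L)$ for every $t$. Partition the cube into cells of side $b=1/\lceil(n/\log n)^{1/(2\alpha+d)}\rceil$. In each cell, let $\hat R(t|\cdot)$ be the least squares fit of $\1\{T_i\le t\}$ by a polynomial of degree at most $\lceil\alpha\rceil-1$, and set it to zero if the fit is not unique. There are $A$ and $n_0$, depending only on $(d,\alpha,L)$, such that for $n\ge n_0$,
\[
\mathbb P\Big\{\|\hat R-R\|_\infty>A(\log n/n)^{\alpha/(2\alpha+d)}\Big\}\le1/n.
\]
\end{lemma}
\begin{proof}
Constants below depend only on $(d,\alpha,L)$. In a given cell, let $p(w)$ be the vector of monomials in coordinates rescaled to $[0,1]^d$. Put $\Gamma=(nb^d)^{-1}\sum p(W_i)p(W_i)^\top$, where sums run over the $N$ observations in the cell. The density bounds give $\E N\le4nb^d$ and $\lambda_{\min}(\E\Gamma)\ge2\lambda$ for a constant $\lambda>0$. By Bernstein's inequality, applied entrywise, all cells satisfy
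\[
N\le5nb^d,\qquad\lambda_{\min}(\Gamma)\ge\lambda,
\]
except with probability at most $Cb^{-d}\exp(-cnb^d)$. This is below $1/(2n)$ for large $n$. Condition on a design with these properties.

Least squares reproduces polynomials, and the Taylor remainder of $R(t|\cdot)$ in a cell is at most $Cb^\alpha$. So, throughout the cell,
\[
|\hat R-R|\le Cb^\alpha+\frac{C}{nb^d}\max_j\xi_j,\qquad\xi_j=\sup_t\Big|\sum p_j(W_i)\big(\1\{T_i\le t\}-R(t|W_i)\big)\Big|.
\]
Symmetrize with random signs and order the $T_i$. The supremum becomes a maximum of partial sums, and Doob's inequality gives $\E\xi_j\le4\sqrt N$. Changing one $T_i$ changes $\xi_j$ by at most one. By the bounded differences inequality,
\[
\mathbb P\big\{\xi_j>4\sqrt N+\sqrt{2N\log n}\big\}\le n^{-4}.
\]
There are at most $Cn$ pairs of a cell and an index $j$. Outside a further event of probability at most $1/(2n)$, the error is therefore bounded by $C\{b^\alpha+(\log n/(nb^d))^{1/2}\}$. The choice of $b$ completes the proof.
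\end{proof}

\end{document}
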